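# Subsidizing Correlated Search: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms compete for a consumer by subsidizing her inspections. We allow match values to be arbitrarily correlated and unverifiable, and the consumer to know nothing about their distribution. Firms earn a common, known margin, and the consumer's agent commits to a simple score rule. The platform sells subsidy tokens at a sufficiently high price and adds one provision: a firm that covers a fraction of the inspection cost keeps that fraction of its net profit. In every equilibrium, the expected loss $L$ from search costs and mismatch satisfies $\sqrt L\le\sqrt{T+V}+\sqrt T$. Here $T$ and $V$ are the search cost and mismatch of any plan whose order is set in advance, with each firm knowing its place; the plan may stop with foresight. No mechanism has a better worst-equilibrium guarantee against such plans, at any ratio of $T$ to $V$. Linear token pricing alone can be worse by an unbounded factor. With independent, privately informed firms, the same rule comes within a factor 5 of Weitzman's first-best loss. For explicitly listed distributions, the law also gives a polynomial-time algorithm that sharpens the factor-4 guarantee for the correlated Pandora's problem.

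## 1 Introduction

Products succeed and fail together. A traveler who finds one hotel too far from the station will probably reject the hotel next door, and accept one across town. A good search order must account for these relations. Yet a shopping agent that meets a new market does not know them, and computing a good order is hard even for someone who does. Sellers often know more. Can their willingness to pay for an inspection organize the search?

Candelas, Immorlica and Lucier (2026) give a positive answer for independent, binary matches. In their model firms buy tokens at a linear price and use them to subsidize inspection. Better firms offer larger subsidies, and the consumer inspects in descending order of subsidy. We keep this instrument and allow arbitrary match values, arbitrary correlation and arbitrary private information. As in their model, every firm earns the same known margin. Unlike in their model, the consumer's agent commits to its search rule. That rule converts each subsidy into a *shadow price* and then shops as if shadow prices were real. We measure performance by the expected *loss*: total inspection cost plus the gap between the chosen product and the ideal one.

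We ask three questions. Do subsidies still sort firms under correlation? If not, how much can a platform recover without learning the distribution? Could a more elaborate mechanism recover more?

Section 3 answers the first two. Sorting can fail completely. A firm pays for an early position only when rivals would otherwise take its customers, so firms that serve different needs all offer the minimum. One change repairs this. Under the *pro-rata rule*, a firm that covers 30% of the inspection cost keeps 30% of its net profit. If tokens are priced high enough, every equilibrium then obeys the *square-root law*

$$\sqrt L\;\le\;\sqrt{T+V}+\sqrt T .$$

The comparison is with any plan that sets its order in advance, provided each firm knows its own place in it. The plan has search cost $T$ and mismatch $V$. The market's loss is thus at most four times the plan's, and the ratio tends to one as search cost becomes a small part of the plan's loss.

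Section 4 answers the third question. At every ratio of $T$ to $V$, there are markets in which every mechanism that admits an equilibrium without signals has an equilibrium approaching this bound. The result needs no computational assumption, and it covers mechanisms tailored to the distribution. It uses private signals and a plan that stops with foresight. The factor 4 remains tight without foresight.

Section 5 returns to independent firms, each privately informed about an arbitrary distribution. There the rule loses less than five times as much as a fully informed, fully adaptive planner. Section 6 treats finite menus, learning and computation, and Section 7 concludes. Proofs not given in the text are in the appendices.

**Relation to the literature.** Weitzman (1979) solves sequential search with independent values. Athey and Ellison (2011) study how position auctions guide it, and Kleinberg, Waggoner and Weyl (2016) decentralize it through a descending auction. Liu, Zhang and Wang (2026) design request fees and commissions for agentic search with independent, publicly known fit probabilities. In these papers, inspection outcomes are independent given the participants' types.

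A second strand treats correlation as an algorithmic problem with a single decision maker. With binary matches this is min-sum set cover. Feige, Lovász and Tetali (2004) show that the greedy order is a 4-approximation and that any better constant is NP-hard. Chawla et al. (2020) introduce general values and the benchmark of a fixed order with adaptive stopping. Their factor 9.22 was improved to 4.43 by Gergatsouli and Tzamos (2023) and to 4 by Bansal, Huang and Zhu (2025), the best guarantee we know. That guarantee is $4(T+V)$. Ours is at most $4T+2V$, and it holds in the equilibria of a market whose designer has no prior.

Several ingredients have precedents. Integrating over deviations is the method of Syrgkanis and Tardos (2013). Our accounting of search costs is related to the histogram argument of Feige, Lovász and Tetali and to the $1/t$ averaging used by Bansal, Huang and Zhu, who also consider scores that add a time to a value. The lower bound adapts the weighted copies and hidden partitions of Feige, Lovász and Tetali. The pro-rata payoff has the form of the quadratic score of Brier (1950).

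## 2 Environment

A consumer wants one product from firms $j=1,\dots,n$. Inspecting firm $j$ has a known cost $c_j>0$ and reveals its *mismatch* $v_j\in[0,\infty]$, the amount by which the product falls short of her ideal. She can buy only an inspected product. Her outside option has mismatch $v_0=u\in(0,\infty)$. A firm earns 1 from a sale.

Firm $j$ observes a signal $\theta_j$ in a standard Borel space. The joint law of mismatches and signals is arbitrary. Firms know it; the consumer and the platform need not. We call these primitives a *market*.

Matches are *binary* if every $v_j\in\{0,\infty\}$. The environment of Candelas, Immorlica and Lucier has binary matches, a common cost, and i.i.d. firms that observe their own match probabilities.

Let $I_j$ and $A_j$ indicate that firm $j$ is inspected and chosen. The loss is

$$L=\mathbb E\Big[v_{\text{chosen}}+\sum_j c_jI_j\Big].$$

Transfers do not enter $L$. To count the firm's margin as part of welfare, add 1 to $u$.

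**Timing.** Firms observe their signals and simultaneously post subsidies $s_j\in[0,c_j]$, paid upon inspection. The consumer's agent then searches.

### 2.1 Strategies

A unit of subsidy costs the firm $p$. Throughout, we assume

$$p\ge\max\{1,\;1/\min_j c_j\}. \tag{1}$$

A full subsidy therefore costs at least one margin per inspection. The firm's net profit is $A_j-ps_jI_j$. Under *linear pricing* it keeps all of this amount. Under the *pro-rata rule* its payoff is

$$\frac{s_j}{c_j}\,\big(A_j-ps_jI_j\big).$$

Equivalently, it pays a commission $1-s_j/c_j$ on each sale and receives the same percentage discount on tokens. Only inspections and sales need to be observed.

Define the *shadow price* $x_j=c_j/(ps_j)$. A firm breaks even when it converts a fraction $c_j/x_j$ of its inspections into sales. Thus $x_j$ is the search cost per sale of a firm that just breaks even.

**Definition 1 (Score rule).** The score of product $j$ is $x_j+v_j$, and the score of the outside option is $u$.

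(a) The agent considers firms in increasing order of $x_j$. Ties follow a priority list, which is fixed or drawn independently of everything else.

(b) It inspects the next firm if that firm's shadow price is at most $u$ and below every product score found so far. Otherwise it stops.

(c) It takes the option with the lowest score among those it has seen. Ties favor products, and earlier ones first.

With binary matches and a common cost, this is descending-subsidy search with a cutoff. Shadow prices above $u$ are never inspected, so we let firms choose $x_j\in[1/p,u]\cup\{\infty\}$. A firm is *active* if $x_j<\infty$.

Put

$$Z=\min\Big\{u,\;\min_j(x_j+v_j)\Big\},$$

and define $Z_{-j}$ in the same way without firm $j$. No uninspected product can have a lower score than the chosen option, so the chosen option has score $Z$. If $j$ is inspected, then earlier firms have scores above $x_j$ and later firms have shadow prices at least $x_j$. Hence

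$$A_j\ge\mathbf 1\{x_j+v_j<Z_{-j}\},\qquad I_j\le\mathbf 1\{x_j\le Z_{-j}\}. \tag{2}$$

### 2.2 Equilibrium Concept

A strategy maps $\theta_j$ to $x_j$. We include any private randomization in the signal. Fix the rivals' strategies, and let $A_j(x)$ and $I_j(x)$ be the outcomes when $j$ posts $x$. Its interim net profit is

$$g_j(x)=\mathbb E\Big[A_j(x)-\frac{c_j}{x}I_j(x)\;\Big|\;\theta_j\Big],\qquad g_j(\infty)=0 .$$

Its interim payoff is $g_j(x)$ under linear pricing and $g_j(x)/(px)$ under the pro-rata rule. In an *equilibrium*, each $x_j$ maximizes the interim payoff for almost every signal. We impose no symmetry or refinement. Because signals are arbitrary, correlated equilibria are included.

With finitely many signals, Nash's theorem gives a mixed equilibrium on every finite menu of subsidies. Section 6 shows that fine menus preserve the square-root law up to an arbitrarily small factor. Suppose in addition that finite mismatches and their pairwise differences have no atoms. Then payoffs are continuous on the full menu, and an equilibrium exists there too (Glicksberg 1952).

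### 2.3 The Benchmark

**Definition 2 (Plan).** A plan consists of a possibly random order of the firms and a random choice $J\in\{0,1,\dots,n\}$. Let $T_j$ be the total cost of the firms up to and including $j$ in this order, and let $T_0=0$. We require $T_j$ to be a function of $\theta_j$. The plan's search cost is $T=\mathbb E[T_J]$ and its mismatch is $V=\mathbb E[v_J]$.

The choice $J$ may depend on all mismatches, so a plan may stop with foresight. Every fixed order, under any stopping rule, has search cost and mismatch at least those of some plan. The order may also depend on information common to the firms. With binary matches and no private information, plans therefore cover the first best, because the only news during search is failure.

## 3 The Square-Root Law

How well can an agent search when it knows only what firms are willing to pay? Our main result bounds its loss in every market.

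**Theorem 1 (Square-Root Law).** *Assume (1), the score rule and the pro-rata rule. In every market, for every equilibrium and every plan,*

$$L\;\le\;\big(\sqrt{T+V}+\sqrt T\big)^2\;\le\;4T+2V .$$

The proof compares two quantities. The first is the *shadow rent*

$$\Pi=\sum_j\mathbb E[x_jA_j-c_jI_j]=\sum_j\mathbb E[x_j\,g_j(x_j)],$$

where inactive firms contribute zero. The chosen option has score $Z$, so

$$L=\mathbb E[Z]-\Pi. \tag{3}$$

A high score is harmless to the extent that it consists of rent. The second quantity collects the net profits available at lower shadow prices. With $\bar x_j=\min\{x_j,u\}$, let

$$R=\sum_j\mathbb E\int_{1/p}^{\bar x_j}g_j(x)^+\,dx ,$$

where an integral over an empty range is zero. Incentives bound $R$ from above, and any good plan bounds it from below.

### 3.1 Incentives and Rents

**Lemma 1.** *In equilibrium $\Pi\ge0$. Moreover, $R\le\Pi/2$ under the pro-rata rule and $R\le\Pi$ under linear pricing.*

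*Proof.* A firm can stay out, so $g_j(x_j)\ge0$. An inactive firm has $g_j(x)\le0$ for all $x$ and contributes nothing to $R$. For an active firm, optimality under the pro-rata rule gives

$$g_j(x)^+\le\frac{x}{x_j}\,g_j(x_j).$$

The right side integrates over $[0,x_j]$ to $x_jg_j(x_j)/2$. Under linear pricing, $g_j(x)^+\le g_j(x_j)$, which integrates to $x_jg_j(x_j)$. Take expectations and sum over firms. ∎

Since $g_j(x_j)\ge0$, the platform's share of net profit is nonnegative in expectation. Since $p\ge1$, token revenue covers the subsidies. The rule therefore needs no outside funding in expectation.

### 3.2 Missed Opportunities

**Lemma 2.** *For every strategy profile, every plan and every $a\in(0,1]$,*

$$R\;\ge\;(1-a)\,\mathbb E[Z]-V-T/a .$$

*Proof.* Consider a deviation to $x\in[1/p,\bar x_j)$. We have $Z\le Z_{-j}$. Because $x<x_j$, the event $x\le Z_{-j}$ implies $x\le Z$. Thus (2) gives

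$$g_j(x)\ge\mathbb E\Big[\mathbf 1\{x+v_j<Z\}-\frac{c_j}{x}\mathbf 1\{x\le Z\}\;\Big|\;\theta_j\Big]. \tag{4}$$

Integrate over $D_j=[T_j/a,\bar x_j)$. This interval is determined by $\theta_j$. It lies within the range defining $R$, because $T_j\ge c_j\ge1/p$. Therefore

$$R\ge\mathbb E\Big[\sum_j\int_{D_j}\mathbf 1\{x+v_j<Z\}\,dx\Big]-\mathbb E\Big[\int_0^Z\frac1x\sum_jc_j\mathbf 1\{x\in D_j\}\,dx\Big].$$

We bound both terms for each realization.

The inequality $x+v_j<Z$ already implies $x<\bar x_j$, since $Z\le u$ and $Z\le x_j+v_j$. The first sum thus equals $\sum_j(Z-v_j-T_j/a)^+$. This is at least $Z-v_J-T_J/a$, including when $J=0$, because $Z\le u$.

If $x\in D_j$, then $T_j\le ax$. The firms with $T_j\le ax$ form an initial segment of the plan's order, and their total cost is at most $ax$. The second integral is therefore at most $aZ$. Taking expectations proves the lemma. ∎

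*Proof of Theorem 1.* Let $0<a\le1/2$. By (3) and the two lemmas,

$$(1-a)L=(1-a)\mathbb E[Z]-(1-a)\Pi\;\le\;(1-a)\mathbb E[Z]-\Pi/2\;\le\;V+T/a .$$

If $T=0$, let $a\to0$. Otherwise take

$$a=\frac{\sqrt T}{\sqrt{T+V}+\sqrt T}\le\frac12,$$

which gives $L\le(\sqrt{T+V}+\sqrt T)^2$. The last inequality of the theorem follows from $2\sqrt{T(T+V)}\le2T+V$. ∎

### 3.3 Linear Pricing

The factor $1/2$ in Lemma 1 is what removes rents from the bound. Without it, they remain.

**Theorem 2 (Linear Pricing).** *Assume (1), the score rule and linear pricing.*

1. *For every equilibrium and every plan, $L\le V+2\sqrt{T(L+\Pi)}\le V+2\sqrt{uT}$. If $\Pi=0$, the square-root law holds.*
2. *For each integer $M\ge4$ there is a market with binary matches, unit costs and $u=M^2$ that has a plan with $T\le3$ and $V=0$. Under uniform tie-breaking, its unique equilibrium has $L>M/2$, for every $p\ge1$.*

*Proof.* Lemmas 1 and 2 give $L\le V+T/a+a\,\mathbb E[Z]$ for all $a\in(0,1]$. If $T\le\mathbb E[Z]$, minimize over $a$. Otherwise use $L\le\mathbb E[Z]\le\sqrt{T\,\mathbb E[Z]}$. As $\mathbb E[Z]=L+\Pi\le u$, the two bounds follow. When $\Pi=0$, the first reads $(\sqrt L-\sqrt T)^2\le T+V$.

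For part 2, take $M+1$ firms without signals, exactly one of which matches. One firm matches with probability $1-2/M$, and each of the others with probability $2/M^2$. Inspecting the large firm first gives $T=2+1/M$ and $V=0$.

An active firm with match probability $t_j$ sells with probability $t_j$ wherever it is ranked. Its inspection probability $q_j(x)$ is positive and nonincreasing in $x$. Its payoff $t_j-q_j(x)/x$ is therefore strictly increasing in $x$, and it is positive at $x=u$. Every firm posts $x_j=u$. The order is uniformly random, and $L=(M+2)/2$. ∎

In this example the best firm has no rival for its customers, so it has no reason to identify itself. The pro-rata rule supplies one. If its attention is held fixed, a firm with conversion rate $t$ maximizes $(t-c/x)/x$ at the interior point $x=2c/t$.

## 4 No Mechanism Does Better

A platform could ask for richer messages, reorder firms as search proceeds, or condition transfers on inspection results. None of this improves the worst-equilibrium guarantee.

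A *mechanism* gives each firm a set of messages. It maps message profiles to search policies, which may be adaptive and randomized. Transfers may depend on all messages and all inspection results. The mechanism may be tailored to the market, but it does not observe the signals. Its equilibria are Bayes–Nash equilibria.

**Theorem 3 (Optimality).** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$. There is a market with binary matches and a common cost, and a plan with $\big|\sqrt{T/(T+V)}-\gamma\big|<\varepsilon$, with the following property. Every mechanism that would have an equilibrium if firms observed no signals has an equilibrium in this market with*

$$L\ge(1-\varepsilon)\big(\sqrt{T+V}+\sqrt T\big)^2 .$$

The existence condition holds, for instance, when message sets are finite and transfers are bounded.

In the construction, firms in each product category are secretly divided into teams. Each team contains exactly one match for any consumer in that category. A plan can inspect one team per category and so avoid redundant products. Each firm knows its team, but that fact alone says nothing about who matches. Ignoring the teams is then an equilibrium, and the mechanism must sample blindly. Choosing Pareto weights for the categories traces out the whole frontier.

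As $\gamma\to1$, the ratio $L/(T+V)$ in these bounds approaches 4. Appendix A shows that this limit also holds against a policy that stops without foresight.

## 5 Independent Firms with Private Information

When firms are privately informed, the best order depends on all their signals, and a firm may not know its place in it. Theorem 1 does not cover such orders. Under independence, the same mechanism competes with them too.

Let $\mathrm{OPT}$ be the least loss of a planner who observes every signal and searches fully adaptively.

**Theorem 4 (Weitzman's Benchmark).** *Assume (1), the score rule and the pro-rata rule. Suppose the pairs $(\theta_j,v_j)$ are independent across firms. Then every equilibrium has $L\le4.91\,\mathrm{OPT}$. With binary matches, $L\le(2\ln2)\,\mathrm{OPT}<1.39\,\mathrm{OPT}$.*

Firms may be asymmetric, and their types need not be ordered. Two types can differ in both the chance and the quality of a match, so a single subsidy need not reveal Weitzman's index. The proof keeps Lemma 1 and replaces Lemma 2. It must account for consumers who accept a subsidized inspection while already holding an option that is hard to beat.

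## 6 Discussion: Agentic Search

Automated sellers choose from finite menus and learn as they go. The law survives both features. For $\varepsilon>0$, let $\lambda=1+\varepsilon$ and consider the menu

$$X_\varepsilon=\{\lambda^k/p:\;k=0,1,\dots,\;\lambda^k/p\le u\}\cup\{\infty\}.$$

**Theorem 5 (Finite Menus and Regret).** *Assume (1), the score rule and the pro-rata rule, with firms restricted to $X_\varepsilon$. Suppose firm $j$'s interim payoff is within $r_j(\theta_j)\ge0$ of its best payoff on the menu. Let $r=\sum_j\mathbb E[r_j]$. Then, for every plan,*

$$L\le(1+\varepsilon)^2\big(\sqrt{T+V}+\sqrt T\big)^2+pu^2r .$$

### 6.1 Learning and Commitment

Consider any finite sequence of consumers, with a fixed priority list. Draw a round uniformly at random, and treat each firm's action in that round as its signal. Then $r$ is the sum of the firms' average swap regrets. Theorem 5 bounds the average loss against every fixed order chosen in hindsight. Learning procedures with vanishing swap regret are standard (Blum and Mansour 2007). If firms use them, no participant needs a prior.

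The agent's commitment can also be replaced by prices. Suppose the platform makes inspection free and bills the consumer $x_j$ when she buys from $j$. The score rule then attains her least possible cost, $Z$, in every realization. It is a best response under any belief. Firms' incentives and the loss $L$ are unchanged. The consumer now bears $L+\Pi$ in expectation, and her bills exceed inspection costs by $\Pi$.

### 6.2 Computation

**Corollary 1.** *Suppose the costs, $u$ and the distribution of mismatches are given explicitly, the last as a finite list of scenarios. Assume all finite data and $\varepsilon>0$ are rational. A deterministic algorithm, polynomial in the input size and $1/\varepsilon$, finds one vector $(x_1,\dots,x_n)$ whose score rule satisfies*

$$L\le(1+\varepsilon)^2\big(\sqrt{T+V}+\sqrt T\big)^2$$

*against every fixed order and every stopping rule.*

Up to the factor $(1+\varepsilon)^2$, the approximation ratio is $(1+\sqrt f)^2$, where $f$ is the share of search cost in the benchmark's loss. It equals 4 only at $f=1$, and it is about 1.73 at $f=1/10$. This sharpens the guarantee of Bansal, Huang and Zhu (2025) for explicit distributions. Their algorithm also works from samples, which the corollary does not address.

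## 7 Concluding Remarks

Under correlation, competition for position is not enough to make subsidies informative. Tying a firm's share of profit to its share of the inspection cost restores their value. The resulting market uses one number from each firm and no prior, and it attains the best worst-equilibrium guarantee against plans that any mechanism can offer.

Three limits remain. We assume a common, known margin. Under correlation, our benchmark neither pools private signals nor reorders firms in response to inspection results. Finally, we do not know the best constants in Theorem 4.

## A Omitted Proofs for Section 4

*Proof of Theorem 3.*

**The market.** Fix integers $M\ge2$ and $K\ge3$. Set

$$c=\frac1K,\qquad u=\frac{1+\gamma}{\gamma}M,$$

and choose an integer $N\ge uKM^\gamma$. Draw $\xi\ge1$ with density $w(z)=\gamma z^{-\gamma-1}$. The consumer's category is $\lfloor\xi\rfloor$.

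Each category $1,\dots,M-1$ has $NK$ firms. If $\xi<M$, a uniformly random set of $N$ firms in the consumer's category match, and no others do. If $\xi\ge M$, which has probability $M^{-\gamma}$, no firm matches.

Within each category, assign the labels $(\text{team},\text{seat})\in\{1,\dots,N\}\times\{1,\dots,K\}$ by a uniformly random bijection. In the consumer's category, condition on each team containing exactly one matching firm. A firm's signal is its own label.

Given the mismatches, the law of the labels is invariant under permutations of teams and of seats. Each individual label is therefore uniform and independent of the vector of mismatches.

**The plan.** Inspect team 1 of category 1 in seat order, then team 1 of category 2, and so on. Place all other firms afterward, ordered by category and label. Each firm's position is a function of its own signal.

If $\xi<M$, let $J$ be the first match, so that $\xi-2\le T_J\le\xi$. Otherwise let $J=0$. With

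$$B=\frac{M^{1-\gamma}}{\gamma(1-\gamma)},$$

we obtain

$$T=\gamma^2B+O(1),\qquad V=uM^{-\gamma}=(1-\gamma^2)B. \tag{5}$$

The $O(1)$ term is bounded uniformly in $M$, $K$ and $N$.

**An uninformative equilibrium.** Take an equilibrium of the mechanism without signals, and let firms play it while ignoring their labels. A firm's label is independent of the mismatches and of the rivals' messages. Its interim payoff from each message is thus the same as without signals, so this is an equilibrium. Messages are independent of the mismatches. It remains to bound the loss of a search policy that has no signals.

**Blind search.** It suffices to consider deterministic policies that stop at the first match. Such a policy is a list of $\ell$ firms, followed by the outside option. Each listed firm is inspected with probability at least $M^{-\gamma}$. If $\ell>N$, the loss exceeds $u$ and the empty list is better. Assume therefore that $\ell\le N$.

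Given the consumer's category and the earlier failures, an inspection in that category succeeds with probability at most $N/(NK-N)=1/(K-1)$. Let

$$\eta=-\ln\Big(1-\frac1{K-1}\Big).$$

Then $c\le\eta$, and $c/\eta\to1$ as $K\to\infty$. Define the nonincreasing function

$$H(t)=\inf\Big\{\int_1^\infty w(z)e^{-y(z)}dz\;:\;y\ge0,\;\int_1^\infty y(z)\,dz\le t\Big\}.$$

Suppose the first $k$ listed firms include $k_i$ from category $i$. Taking $y(z)=\eta k_{\lfloor z\rfloor}$ shows that they all fail with probability at least $H(\eta k)$. Hence the policy's loss is at least

$$c\sum_{k=0}^{\ell-1}H(\eta k)+uH(\eta\ell)\;\ge\;\frac c\eta\Big[\int_0^{\eta\ell}H(t)\,dt+uH(\eta\ell)\Big]. \tag{6}$$

**Bounding $H$.** Fix $m\ge1$. Minimizing over $y\ge0$ gives

$$w(z)e^{-y}+w(m)y\;\ge\;\begin{cases}w(m)\big(1+(1+\gamma)\ln(m/z)\big),&z\le m,\\ w(z),&z>m.\end{cases}$$

Integrate over $z\ge1$ and use $\int_1^m\ln(m/z)\,dz=m-1-\ln m$. This yields

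$$H\big((1+\gamma)m\big)\ge m^{-\gamma}+\gamma m^{-\gamma-1}\big[m-1-(1+\gamma)(1+\ln m)\big].$$

The right side is asymptotic to $(1+\gamma)m^{-\gamma}$. Fix $\delta\in(0,1)$. Since $H$ is nonincreasing, there is $m_0\ge1$, depending only on $\gamma$ and $\delta$, such that

$$H\big((1+\gamma)m\big)\ge(1-\delta)(1+\gamma)(m+m_0)^{-\gamma}\qquad\text{for all }m\ge0 .$$

Put $\rho=m_0+\eta\ell/(1+\gamma)$. The bracket in (6) is then at least

$$(1-\delta)(1+\gamma)^2\Big[\frac{\rho^{1-\gamma}}{1-\gamma}+\frac M\gamma\rho^{-\gamma}-\frac{m_0^{1-\gamma}}{1-\gamma}\Big].$$

The sum of the first two terms is minimized at $\rho=M$, where it equals $B$. Consequently

$$L\ge\frac c\eta(1-\delta)(1+\gamma)^2\Big(B-\frac{m_0^{1-\gamma}}{1-\gamma}\Big).$$

By (5), as $M\to\infty$ we have $\sqrt{T/(T+V)}\to\gamma$ and $(\sqrt{T+V}+\sqrt T)^2/B\to(1+\gamma)^2$. Choose $\delta$ small, and then $K$ and $M$ large. ∎

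Without foresight, the plan can inspect the first teams and give up if they all fail. This adds at most $M^{1-\gamma}=\gamma(1-\gamma)B$ to its loss. The lower bound on the ratio of losses becomes $(1+\gamma)^2/(1+\gamma(1-\gamma))$ in the limit, which tends to 4 as $\gamma\to1$.

## B Omitted Proofs for Section 5

*Proof of Theorem 4.* Let $\sigma_j$ solve

$$\mathbb E[(\sigma_j-v_j)^+\mid\theta_j]=c_j,$$

with $\sigma_j=\infty$ if $v_j=\infty$ almost surely given $\theta_j$. Note that $\sigma_j\ge c_j\ge1/p$. Set

$$\kappa_j=\max\{\sigma_j,v_j\},\qquad\kappa=\min\Big\{u,\;\min_j\kappa_j\Big\}.$$

Weitzman's theorem gives $\mathrm{OPT}=\mathbb E[\kappa]$. This is the cost-minimization form of Theorem 1 in Kleinberg, Waggoner and Weyl (2016). For every $\tau\ge0$,

$$\big(\mathbb E[(\tau-v_j)^+\mid\theta_j]-c_j\big)^+=\mathbb E[(\tau-\kappa_j)^+\mid\theta_j]. \tag{7}$$

Indeed, both sides vanish if $\tau\le\sigma_j$. Otherwise, $(\tau-v_j)^+-(\sigma_j-v_j)^+=(\tau-\kappa_j)^+$.

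**Step 1: deviations.** Write $G(x)=\Pr(Z>x)$ and $G_j(x)=\Pr(Z_{-j}>x)$. By independence and (2), for all but countably many $x\in[1/p,u)$,

$$g_j(x)\ge\mathbb E[G_j(x+v_j)\mid\theta_j]-\frac{c_j}{x}G_j(x).$$

For $x>0$ with $G(x)>0$, define

$$\tau(x)=\inf_{y\ge0}\Big\{y+x\,\frac{G(x+y)}{G(x)}\Big\}\in[0,x].$$

Set $\tau(x)=0$ if $G(x)=0$. The function $G$ is the product of $G_j$ and a nonincreasing function. Hence $G_j(x+y)/G_j(x)\ge G(x+y)/G(x)$ whenever $G(x)>0$. In all cases,

$$G_j(x+y)\ge G_j(x)\,\frac{(\tau(x)-y)^+}{x}. \tag{8}$$

Put $\psi(x)=\tau(x)/x\in[0,1]$. Combining these inequalities with (7) gives

$$g_j(x)^+\ge G_j(x)\,\mathbb E\big[(\psi(x)-\kappa_j/x)^+\mid\theta_j\big].$$

The right side vanishes for $x<1/p$, because $\kappa_j\ge1/p$. Also, $x+v_j<Z$ implies both $x<\bar x_j$ and $x<Z_{-j}$. Using independence once more,

$$R\ge\sum_j\mathbb E\int_0^\infty\big(\psi(x)-\kappa_j/x\big)^+\,\mathbf 1\{x+v_j<Z\}\,dx. \tag{9}$$

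If $\kappa<u$, keep only a firm that attains $\kappa$; it has $v_j\le\kappa$. If $\kappa=u$, then $Z\le\kappa$. Either way,

$$R\ge\mathbb E\int_0^{(Z-\kappa)^+}\big(\psi(x)-\kappa/x\big)^+dx. \tag{10}$$

**Step 2: the average of $\psi$.** For every $y\ge0$,

$$y\,\mathbf 1\{Z>x\}+x\,\mathbf 1\{Z>x+y\}\ge\min\{x,(Z-x)^+\}.$$

Taking expectations and then the infimum over $y$ gives $G(x)\tau(x)\ge\mathbb E[\min\{x,(Z-x)^+\}]$. Therefore

$$\mathbb E\int_0^Z\psi(x)\,dx\;\ge\;\mathbb E\int_0^Z\min\Big\{1,\frac{Z-x}{x}\Big\}dx\;=\;(\ln2)\,\mathbb E[Z]. \tag{11}$$

**Step 3: comparison.** For $b\in(0,1)$,

$$\int_0^\infty\big(\min\{1,\kappa/x\}-b\big)^+dx=\kappa\ln(1/b). \tag{12}$$

We have $\psi-(\psi-\kappa/x)^+\le\min\{1,\kappa/x\}$. The interval from $(Z-\kappa)^+$ to $Z$ has length at most $\kappa$, and $\psi-b\le1-b$ on it. Thus, in every realization,

$$\int_0^Z(\psi-b)\,dx-\int_0^{(Z-\kappa)^+}(\psi-\kappa/x)^+dx\;\le\;\big(1-b+\ln(1/b)\big)\kappa .$$

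Take $b=\ln2-\tfrac12$. By (10) and (11),

$$R\ge\tfrac12\mathbb E[Z]-\big(1-b+\ln(1/b)\big)\mathrm{OPT}.$$

Lemma 1 and (3) now give

$$L\le\mathbb E[Z]-2R\le2\big(1-b+\ln(1/b)\big)\mathrm{OPT}\le4.91\,\mathrm{OPT}.$$

**Binary matches.** For $y\in\{0,\infty\}$, inequality (8) holds with $\tau(x)=x$. Hence (9) holds with $\psi=1$. A firm that attains $\kappa<u$ has $v_j=0$. If $\kappa=u$, then $(1-\kappa/x)^+=0$ for $x\le Z$. Using (12) with $b=1/2$,

$$R\ge\mathbb E\int_0^Z(1-\kappa/x)^+dx\ge\tfrac12\mathbb E[Z]-(\ln2)\,\mathrm{OPT}.$$

Thus $L\le(2\ln2)\,\mathrm{OPT}$. ∎

## C Omitted Proofs for Section 6

*Proof of Theorem 5.* For $x\in[1/p,u]$, let $\hat x$ be $x$ rounded down to the menu, so that $x/\lambda\le\hat x\le x$. Define $\hat R$ as $R$, with $g_j(\hat x)$ in place of $g_j(x)$.

Let $\pi_j$ be firm $j$'s interim payoff. Staying out is on the menu, so $\pi_j+r_j\ge0$. Approximate optimality gives

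$$g_j(\hat x)^+\le px(\pi_j+r_j).$$

The integral of the right side over $[0,\bar x_j]$ is at most $\big(x_jg_j(x_j)+pu^2r_j\big)/2$, where the first term is zero for an inactive firm. Hence $0\le\hat R\le\Pi'/2$, with $\Pi'=\Pi+pu^2r$.

For $x\in[1/p,\bar x_j)$, inequality (4) applied at $\hat x$ implies

$$g_j(\hat x)\ge\mathbb E\Big[\mathbf 1\{x+v_j<Z\}-\frac{\lambda c_j}{x}\mathbf 1\{x\le\lambda Z\}\;\Big|\;\theta_j\Big].$$

Integrate over $[\lambda^2T_j/a,\bar x_j)$ and sum, as in Lemma 2. The first term contributes at least $Z-v_J-\lambda^2T_J/a$. The second subtracts at most

$$\int_0^{\lambda Z}\frac\lambda x\cdot\frac{ax}{\lambda^2}\,dx=aZ .$$

For $0<a\le1/2$, it follows that

$$(1-a)\big(\mathbb E[Z]-\Pi'\big)\le V+\lambda^2T/a\le\lambda^2(V+T/a).$$

The left side is $(1-a)(L-pu^2r)$. Choose $a$ as in Theorem 1. ∎

*Proof of Corollary 1.* We use Theorem 4.5 of Jiang and Leyton-Brown (2010), which builds on Papadimitriou and Roughgarden (2008). It applies to a finite game with polynomially many players and actions, whose expected payoffs under product distributions can be computed in polynomial time. It finds an exact correlated equilibrium with polynomial support in deterministic polynomial time.

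Consider the pro-rata game on $X_\varepsilon$ without signals. Take $p=\max\{1,1/\min_jc_j\}$ and break ties by firm index. The menu has polynomial size. Write $k\prec j$ if $(x_k,k)$ precedes $(x_j,j)$ lexicographically. For an active firm,

$$I_j=\prod_{k\prec j}\mathbf 1\{x_k+v_k>x_j\},$$

$$A_j=\mathbf 1\{x_j+v_j\le u\}\prod_{k\prec j}\mathbf 1\{x_k+v_k>x_j+v_j\}\prod_{k\succ j}\mathbf 1\{x_k+v_k\ge x_j+v_j\}.$$

Given the scenario and $x_j$, each expression is a product of factors that depend on one rival each. Expected payoffs under product distributions are therefore computable in polynomial time.

Compute a correlated equilibrium and regard its recommendations as signals. Theorem 5 applies with $r=0$ to every fixed order. Evaluate the loss of each price vector in the support and output the best one. Its loss is at most the equilibrium average. ∎

The corollary also covers instances with finite mismatches and no outside option. Set $u$ equal to the sum of all inspection costs plus the largest mismatch. Whenever the rule would take the outside option, inspect the remaining firms and take the best product. This does not increase the loss.
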